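# STABILITY IS NOT ENOUGH: A WORST-CASE EXPONENTIAL BARRIER FOR LOCAL CAUSAL GRADIENT STOPPING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

PitStop trains physics-informed models by sending the feedback of each residual to the later state only. For explicit schemes, its convergence theorem assumes that every time step is a contraction. We determine how far this principle extends to schemes that are merely stable, meaning that all powers of the step matrix have norm at most $C>1$. We work with linear explicit schemes, linear features and $n$ time steps. For every bounded causal feedback window, we construct a stable scheme on which any deterministic optimizer, for some features and data, amplifies the best approximation error by a factor exponential in $n$. When the window is the light cone of the last $r$ steps, the optimal worst-case factor is $((1+C)/2)^{n/(r+1)}$, up to constants depending only on $C$. For linear feedback rules with a constant learning rate, the optimal worst-case iteration count is the square of this factor. If local feedback may also travel backward in time, the two costs drop to order $n$ and $n^2$, and ordinary Gradient Descent attains both orders.

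## 1 INTRODUCTION

Physics-informed training fits a model to the residuals of a differential equation, although the quantity of interest is the distance to the solution. The PitStop paper (Anonymous) argues that exact gradients serve this goal poorly. Since earlier states determine later ones, it removes the chain rule terms through which a residual acts on the past. In its experiments, this gives faster convergence and better fixed points.

For explicit schemes, the accompanying convergence theorem requires a step matrix of norm below one. Numerical analysis asks for less: bounded powers suffice (Lax & Richtmyer, 1956). Bounded powers also give least squares polynomial guarantees. One might expect gradient stopping to catch up after some repair, such as better weights, longer rollouts, local preconditioning or another optimizer.

We show that no such repair works for all stable schemes, as long as the feedback stays causal and local. A scheme can owe its stability to the cancellation of two waves that travel far apart before they meet. Causal local feedback cannot tell one wave that the model has dropped the other.

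Our contributions, all for linear explicit schemes and linear features, are:

- A worst-case exponential lower bound on the error of every deterministic causal local method, and on the iteration count of every causal local linear rule with a constant learning rate.
- A causal rule that matches both bounds for light-cone windows. The optimal base is $(1+C)/2$, which is smaller than the base $C$ given by norm estimates.
- Matching polynomial bounds for local feedback in both time directions. For a fixed window and fixed $C>1$, Gradient Descent has the optimal order.
- Causal rules of polynomial cost for nonnegative schemes and for periodic constant-coefficient schemes.

## 2 PROBLEM SETUP

**Schemes** The state $y_t$ has finitely many real unknowns, and unknown $i$ sits at a site $x(i)\in\mathbb Z$. A *scheme* is a matrix $S$ with $S_{ii'}=0$ whenever $|x(i)-x(i')|>1$. It is *$C$-stable* if $\|S^j\|\le C$ for all $j\ge0$. All norms are Euclidean, and throughout

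$$h=\frac{1+C}{2}.$$

The residuals are

$$R_0=y_0-c_0,\qquad R_t=y_t-Sy_{t-1}-c_t\quad(1\le t\le n). \tag{1}$$

We write $R=Ty-c$. The solution is $y^*=T^{-1}c$, and the error $e=y-y^*$ satisfies $R=Te$. The supervised loss is $\|e\|^2$. The model is $y=A\theta$, with a feature matrix $A$ of full column rank. This is the linear setting of the PitStop paper with $M=1$ and $N=S$.

**Windows** A *point* is a pair $(t,i)$. A window specifies when $(t,i)$ *hears* the residual at $(s,i')$:

$$
\begin{aligned}
&\text{causal window }(r,w): && 0\le t-s\le r, && |x(i)-x(i')|\le t-s+w,\\
&\text{two-sided window }r: && |t-s|\le r, && |x(i)-x(i')|\le r.
\end{aligned}
\tag{2}
$$

The causal window is the light cone of $r$ solver steps, widened by $w$ sites.

**Methods and rules** In each iteration of a *method*, an optimizer chooses $\theta$. Every point $z$ computes a feedback value $g(z)$ from the residuals it hears, and the optimizer receives $u=A^\top g$. The optimizer and the feedback functions are deterministic and otherwise arbitrary. They may use $S$, $n$, $A$, the history of $\theta$ and $u$, and their own memory. They have no other access to $c$.

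A *linear rule* uses $g=WR$, where $W$ respects the window and may depend on $S$ and $n$ but not on $A$ or $c$. It iterates $\theta\leftarrow\theta-\eta u$ from $\theta=0$ with a constant $\eta>0$. We write $K=WT$.

PitStop is the linear rule with $g_0=\alpha R_0$ and $g_t=R_t$ for $t\ge1$, so it has causal window $(0,0)$. Gradient Descent is $W=T^\top$ and has two-sided window $1$.

**Costs** The *amplification factor* $\Lambda$ of a method is the smallest number such that its iterates $\theta^{(k)}$ satisfy

$$\limsup_{k\to\infty}\|A\theta^{(k)}-y^*\|\le\Lambda\,\min_\theta\|A\theta-y^*\|\qquad\text{for all }A\text{ and }c. \tag{3}$$

The *iteration count* of a linear rule is

$$\Gamma=\sup_{A^\top A=I}\ \inf_{\eta>0}\ \frac{1}{1-\rho(I-\eta A^\top KA)}, \tag{4}$$

where the fraction is $\infty$ if the spectral radius $\rho$ is at least one. Here $\rho$ is the convergence rate used in the PitStop paper. The learning rate is tuned to the features, and orthonormality excludes slowness caused by a badly scaled basis.

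Gradient Descent satisfies, on every $C$-stable scheme (Appendix A.1),

$$\Lambda^2,\ \Gamma\ \le\ 2C^2(1+C)^2(n+1)^2. \tag{5}$$

## 3 METHOD

Two rules will attain our lower bounds. Both start from the $k$-step defect

$$D_t=\sum_{i=0}^{\min(k-1,t)}S^iR_{t-i}=e_t-S^ke_{t-k}, \tag{6}$$

with $e_t=0$ for $t<0$. We set $D_t=0$ for $t>n$. Let $m=\lceil (n+1)/k\rceil$ and $\sigma=1-h^{-2}$. For $0\le j<m$, define

$$\varepsilon_j=\frac\sigma8\left(h^{-2j}+h^{-2(m-1-j)}\right),\qquad a_0=1,\qquad a_j=\frac{(1-\varepsilon_j)(1-\varepsilon_{j-1})}{h^2}\,a_{j-1}, \tag{7}$$

$$b_j=\frac{1-j/m}{1+2(C^2-1)m}. \tag{8}$$

**Algorithm 1** One training step on a $C$-stable scheme

1. Evaluate $y=A\theta$, the residuals $R_t$ and the defects $D_t$.
2. Form the feedback by one of two rules.
   - *Causal rule:* take $k=r+1$ and $g_t=a_{\lfloor t/k\rfloor}D_t$.
   - *Two-sided rule:* take $k=\lfloor (r+1)/2\rfloor$ and $g_t=(1+b_{\lfloor t/k\rfloor})D_t-(S^k)^\top D_{t+k}$.
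3. Set $\theta\leftarrow\theta-\eta A^\top g$.

The first rule has causal window $(r,0)$. It is PitStop with rollouts and decaying time weights. The second has two-sided window $r$, because $2k-1\le r$. It adds a multiple of the stopped gradient to the full gradient, as in the residual algorithms of Baird (1995).

## 4 THEORY

All proofs are in Appendix A.

### 4.1 THE CAUSAL BARRIER

**Theorem 1: Exponential lower bound for causal feedback**

*Let $C>1$, let $r,w\ge0$ be integers, and put $P=r+1+2\lceil w/2\rceil$. There is a $C$-stable scheme, with at most eight unknowns per site, such that the following hold for the causal window $(r,w)$ and every $n$ with $J=\lfloor(n+1)/P\rfloor\ge2$.*

*(a) Every method has $\Lambda\ge h^{J-1}$.*

*(b) Every linear rule has $\Gamma\ge h^{2(J-1)}/4$, already with at most three features.*

*(c) There are features and an unforced problem ($c_t=0$ for $t\ge1$) with $\|y_t^*\|=1$ for all $t$, such that some model field is within $\sqrt{(C-1)/(2C)}$ of $y^*$ at every time. Yet there is a single model field $\xi$, with*

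$$\|\xi_t\|\ge h^{\lfloor t/P\rfloor}/\sqrt2,$$

*that is a fixed point of every linear rule. It is also the limit of every method that converges to the solution whenever the solution is representable.*

The scheme does not depend on $n$. Part (a) covers momentum, Adam, nonlinear feedback and weights tuned with full knowledge of the features. The condition in the last sentence of (c) is the exactness property addressed by Theorem 5 of the PitStop paper. Here that property is what forces the wrong limit.

### 4.2 THE OPTIMAL EXPONENT

**Theorem 2: Matching causal rules**

*Let $S$ be $C$-stable with $C>1$.*

*(a) The causal rule of Algorithm 1 converges for all features when $\eta$ is small enough, and*

$$\Lambda^2,\ \Gamma\ \le\ 1024\,\sigma^{-2}\,h^{2\lfloor n/(r+1)\rfloor}.$$

*(b) With $k=\lfloor w/2\rfloor+1$, some linear rule with causal window $(0,w)$ has $\Lambda^2,\Gamma\le8(n+1)k\,C^{2+2n/k}$.*

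For $w=0$ and $n\ge2r+1$, Theorems 1 and 2 determine the optimal costs on the worst $C$-stable scheme:

$$\Lambda=\Theta_C\big(h^{n/(r+1)}\big),\qquad \Gamma=\Theta_C\big(h^{2n/(r+1)}\big). \tag{9}$$

For a general window, the exponential growth rate in $n$ of the optimal $\Lambda^2$ and $\Gamma$ lies between $2\log h/(r+w+2)$ and $10\log h/(r+w+2)$. The upper value is obtained by taking the better of (a) and (b) and using $C\le h^2$. In particular, a polynomial guarantee on all $C$-stable schemes requires $r+w=\Omega_C(n/\log n)$.

The base $h$ has a simple origin. A $C$-stable matrix can stretch a vector by $C$, but it can enlarge the component along that same vector only by $h$ (Lemma 4). The scheme of Theorem 1 realizes this gain once per period.

### 4.3 FEEDBACK IN BOTH DIRECTIONS

**Theorem 3: Optimal costs without causality**

*Let $C\ge1$, $r\ge1$ and $\bar n=(n+1)/(2r+1)\ge2$. Put*

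$$F=\bar n+(C^2-1)\,\bar n^2.$$

*On some $C$-stable scheme with one unknown per site, every method with two-sided window $r$ has $\Lambda^2\ge F/25$, and every linear rule with this window has $\Gamma\ge F/100$. On every $C$-stable scheme, the two-sided rule of Algorithm 1 has $\Lambda^2,\Gamma\le1152\,(2+C)^2F$.*

For fixed $r$ and $C>1$, comparison with (5) shows that Gradient Descent has the optimal order in both costs. One step of backpropagation into the past thus separates exponential from polynomial cost. For $1\le C\le2$ the two bounds match up to absolute constants, and the quadratic term takes over once $C-1$ exceeds order $r/n$.

### 4.4 SCHEMES THAT ESCAPE THE BARRIER

**Theorem 4: Polynomial causal rules for two classes of schemes**

*Let $S$ be $C$-stable with at most $q$ unknowns per site.*

*(a) If all entries of $S$ are nonnegative, some linear rule with causal window $(0,0)$ has $\Lambda^2,\Gamma=O_{C,q}(n^6)$.*

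*(b) If $S$ is translation invariant on a periodic grid, with distances measured cyclically, some linear rule with causal window $(0,2q^2-2)$ has $\Lambda^2,\Gamma=O_{C,q}(n^{q^2+1})$.*

This indicates why two familiar kinds of analysis do not reveal the barrier. Reinforcement learning studies nonnegative transition matrices, and von Neumann analysis studies constant coefficients.

## 5 EXAMPLES

The examples below are solved exactly. We report no numerical experiments.

**Toy example** Let $v$ be the unit vector with entries $v_1=\sqrt{h/C}$ and $v_2=\sqrt{(h-1)/C}$, and set

$$H=C\begin{pmatrix}v_1\\v_2\end{pmatrix}\begin{pmatrix}v_1&-v_2\end{pmatrix}.$$

Since $v_1^2-v_2^2=1/C$,

$$H^2=H,\qquad\|H\|=C,\qquad Hv=v,\qquad H\begin{pmatrix}v_1\\0\end{pmatrix}=hv. \tag{10}$$

The scheme $S=H$ is $C$-stable, and the solution with initial value $v$ is constant. Suppose the model represents only the first component, with one parameter per time step. PitStop then has the fixed point $\theta_t=h^tv_1$. For $C=3$, the prediction doubles at every step. Feedback that couples the two components could repair this, so the next example moves them apart.

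**Interferometer** Let $\ell=\lceil w/2\rceil$, so that $P=r+1+2\ell$. Each position $p\in\mathbb Z/2P\mathbb Z$ carries two unknowns, one on a *main arm* and one on a *side arm*. The scheme moves the pair at $p$ to $p+1$, and multiplies it by $H$ when $p+1$ is a multiple of $P$. For $0\le p<P$, the sites of the main and side unknowns are

$$
\begin{gathered}
x_1(p)=1+\min\big(p,\,2(\ell+r)-p\big),\qquad x_2(p)=\max(-p,\,p-2\ell),\\
x_i(p+P)=r+1-x_i(p)\quad(i=1,2).
\end{gathered}
\tag{11}
$$

The two pulses separate for $\ell$ steps, travel in parallel for $r$ steps, and approach each other for $\ell$ steps. They then interfere through $H$ and repeat the journey in mirror image.

We give the model features that drop the side pulse at the start of the parallel stretch. The main pulse stays just outside the widened light cone of the resulting residual, so no feature hears it. By (10), the learned pulse gains a factor $h$ in every period, while the true pulse keeps norm one.

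## 6 RELATED WORK

The closest work is the PitStop paper, whose setting we adopt. Its Theorem 2 gives a sufficient convergence condition, and its Theorem 3 compares condition numbers in expectation under a modeling assumption, following Schnell et al. (2025). Shen et al. (2026) analyze stop-gradient objectives at infinite model capacity and suggest physics-informed losses as an application. Our lower bounds concern limited capacity. The causal weights of Wang et al. (2024) keep the full derivative of each residual, so they are not causal feedback in the sense of (2).

PitStop is a relative of temporal-difference learning (Sutton, 1988). Approximation factors for that method were studied by Tsitsiklis & Van Roy (1997), Scherrer (2010) and Mou et al. (2020). Our toy example is in the spirit of the divergence examples of Baird (1995) and Tsitsiklis & Van Roy (1996). Wang et al. (2021) prove sample complexity bounds exponential in the horizon, and Amortila et al. (2023) find optimal off-policy approximation factors. We borrow the device, used in the latter paper, of two indistinguishable problems of which one is representable. In those lower bounds the obstacle is the available data. In Theorem 1 all residuals are evaluated exactly, least squares has polynomial cost, and the obstacle is the route of the feedback.

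That Galerkin projection can destroy stability, and that a Lyapunov inner product restores it, is known in model reduction (Rowley et al., 2004). Theorem 1 rules out every local causal substitute for such an inner product. Theorem 4(a) uses the classical diagonal scaling of M-matrices, which is related to emphatic weighting (Sutton et al., 2016). Theorem 4(b) builds a local counterpart of the symmetrizers of Kreiss (1962), at a polynomial price. Lemma 4 is a numerical radius bound of the type studied by Kittaneh (2003). It is elementary and may be known, and we claim no priority for it.

## 7 CONCLUSION

For linear explicit schemes and linear features, the convergence guarantee of PitStop can be extended from contractive to stable schemes. The worst-case price is exponential in the horizon, and (9) gives it up to constants for light-cone feedback. Least squares pays only a polynomial price, of optimal order for a fixed two-sided window.

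These are worst-case statements, and they do not conflict with the favorable experiments reported for PitStop. The bounds on $\Gamma$ do not cover momentum, whereas the lower bounds on $\Lambda$ do. We leave open the exact exponent for $w>0$, and whether standard discretizations of fluid flows exhibit the barrier.

## REFERENCES

Amortila, Jiang & Szepesvári (2023). The optimal approximation factors in misspecified off-policy value function estimation. ICML.

Anonymous. PitStop: Physics-informed training with gradient stopping. Manuscript.

Baird (1995). Residual algorithms: Reinforcement learning with function approximation. ICML.

Kittaneh (2003). A numerical radius inequality and an estimate for the numerical radius of the Frobenius companion matrix. Studia Math. 158.

Kreiss (1962). Über die Stabilitätsdefinition für Differenzengleichungen die partielle Differentialgleichungen approximieren. BIT 2.

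Lax & Richtmyer (1956). Survey of the stability of linear finite difference equations. Comm. Pure Appl. Math. 9.

Mou, Pananjady & Wainwright (2020). Optimal oracle inequalities for solving projected fixed-point equations. arXiv:2012.05299.

Rowley, Colonius & Murray (2004). Model reduction for compressible flows using POD and Galerkin projection. Physica D 189.

Scherrer (2010). Should one compute the temporal difference fix point or minimize the Bellman residual? ICML.

Schnell, Guastoni & Thuerey (2025). Temporal difference learning: Why it can be fast and how it will be faster. ICLR.

Shen, Goldstein, Wang, Puli & Ranganath (2026). How I learned to stop worrying and love StopGrads. arXiv:2609.16222.

Sutton (1988). Learning to predict by the methods of temporal differences. Machine Learning 3.

Sutton, Mahmood & White (2016). An emphatic approach to the problem of off-policy temporal-difference learning. JMLR 17.

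Tsitsiklis & Van Roy (1996). Feature-based methods for large scale dynamic programming. Machine Learning 22.

Tsitsiklis & Van Roy (1997). An analysis of temporal-difference learning with function approximation. IEEE Trans. Autom. Control 42.

Wang, Foster & Kakade (2021). What are the statistical limits of offline RL with linear function approximation? ICLR.

Wang, Sankaran & Perdikaris (2024). Respecting causality for training physics-informed neural networks. Comput. Methods Appl. Mech. Eng. 421.

# Appendix

## A MATHEMATICAL PROOFS

### A.1 GENERAL TOOLS

**Definition (Hidden pair)** Let $\xi',\xi''$ be nonzero fields with disjoint supports, and let $\xi=\xi'+\xi''$. They form a *hidden pair* with ratio $Q=\|\xi\|^2/\|\xi'\|^2$ if

1. no point of $\operatorname{supp}\xi''$ hears a point of $\operatorname{supp}T\xi$, and
2. no point of $\operatorname{supp}\xi'$ hears both a point of $\operatorname{supp}T\xi$ and a point of $\operatorname{supp}T\xi''$.

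We use the following observation twice. *The iterates of a method depend on $c$ only through the entries heard by points in the support of the features.* This follows by induction over the iterations, because $A^\top g$ involves $g$ only on that support and $R=TA\theta-c$.

**Lemma 1 (Lower bounds)** *Suppose a scheme has a hidden pair with ratio $Q$. Form five copies of the scheme, so far apart that no copy hears another. On this larger scheme, every method has $\Lambda^2\ge Q$, and every linear rule has $\Gamma\ge Q/4$ with at most three features.*

**Proof of Lemma 1** Take the single feature $\xi''$ in one copy, and assume $\Lambda<\infty$. For the data $c=-T\xi''$ the solution is representable, so the predictions converge to $-\xi''$. The data $c=T\xi'$ differ from these by $T\xi$, and by condition 1 they produce the same iterates. For them the solution is $\xi'$, the limiting error is $\|\xi\|$, and the best approximation error is $\|\xi'\|$. Hence $\Lambda^2\ge Q$.

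Now fix a linear rule. Let $E$ be the set of points that hear a point of $\operatorname{supp}T\xi$. The field $K\xi=WT\xi$ vanishes outside $E$, and $\xi''$ vanishes on $E$. By condition 2, $K\xi''$ vanishes on $E\cap\operatorname{supp}\xi'$. Therefore

$$\langle\xi,K\xi\rangle=\langle 1_E\,\xi',K\xi'\rangle\le\|K\|\,\|\xi\|^2/Q. \tag{12}$$

Since $K$ does not couple the copies, the bound $\langle f,Kf\rangle\le\|K\|\|f\|^2/Q$ holds on the five-dimensional span $U$ of the copies of $\xi$.

If $\langle f,Kf\rangle\le0$ for some unit vector $f$, the single feature $f$ gives $\Gamma=\infty$. So assume the symmetric part of $K$ is positive definite. We claim that the compression of $K$ to some subspace $V$ of dimension at most two has an eigenvalue of modulus at least $\|K\|/2$.

If the symmetric part has norm at least $\|K\|/2$, take the span of its top eigenvector. Otherwise the skew part has norm $s\ge\|K\|/2$, and we take a plane on which it acts as $s$ times a quarter turn. On that plane, the determinant of the compression equals the determinant of its symmetric part plus $s^2$. It is thus at least $s^2$, which proves the claim.

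Choose a unit vector $f\in U$ orthogonal to $V$ and to $K^\top V$. This is possible because there are at most four constraints. Let the columns of $A$ be $f$ and an orthonormal basis of $V$. Then $A^\top KA$ is block triangular. It has an eigenvalue of modulus at least $\|K\|/2$, so $\rho<1$ forces $\eta<4/\|K\|$. It also has the eigenvalue $\langle f,Kf\rangle\le\|K\|/Q$, so $\rho\ge1-4/Q$. ∎

**Lemma 2 (Upper bounds)** *Suppose $\mu,L>0$ and, for all $e$,*

$$\langle e,Ke\rangle\ge\mu\|e\|^2,\qquad\langle e,Ke\rangle\ge\|Ke\|^2/L.$$

*Then the rule converges for all features when $\eta$ is small enough, and $\Lambda^2,\Gamma\le2L/\mu$.*

**Proof of Lemma 2** This is the standard argument of Céa type. The symmetric part of $A^\top KA$ is positive definite, which gives convergence for small $\eta$. Let $e$ be the error at the fixed point and $d$ the error of the best approximation. Since $A^\top Ke=0$ and $e-d$ lies in the range of $A$,

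$$\langle e,Ke\rangle=\langle d,Ke\rangle\le\|d\|\sqrt{L\langle e,Ke\rangle}.$$

Thus $\mu\|e\|^2\le L\|d\|^2$. Moreover, every field $f$ satisfies

$$\|f-Kf/L\|^2\le\|f\|^2-\langle f,Kf\rangle/L\le(1-\mu/L)\|f\|^2.$$

For orthonormal features and $\eta=1/L$, this gives $\rho\le1-\mu/(2L)$. ∎

For Gradient Descent, take $L=\|T\|^2$ and $\mu=\|T^{-1}\|^{-2}$. The bounds $\|T\|\le1+C$ and $\|T^{-1}\|\le\sum_{j=0}^n\|S^j\|\le C(n+1)$ give (5).

**Lemma 3 (Energy weights)** *Let $W_0,\dots,W_n$ be symmetric positive semidefinite and $W_{n+1}=0$. Suppose $W_t-S^\top W_{t+1}S\succeq\nu I$ for $0\le t\le n$, with $\nu>0$. Then the rule $g_t=W_tR_t$ has $\Lambda^2,\Gamma\le8\max_t\|W_t\|/\nu$.*

**Proof of Lemma 3** Expanding $R_t=e_t-Se_{t-1}$ gives

$$2\langle e,g\rangle=\sum_t\langle R_t,W_tR_t\rangle+\sum_t\big\langle e_t,(W_t-S^\top W_{t+1}S)e_t\big\rangle.$$

Apply Lemma 2 with $\mu=\nu/2$ and $L=2\max_t\|W_t\|$. ∎

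### A.2 THEOREM 1

**The scheme** We use five distant copies of the interferometer and work in one of them.

By (11), each arm moves by at most one site per step. Positions $P-1$ and $P$ occupy the sites $\{r,r+1\}$, and positions $2P-1$ and $0$ occupy $\{0,1\}$. So $H$ couples only equal or neighboring sites. Each arm visits a site at most twice in each half of the cycle, which gives at most eight unknowns per site.

Every power of $S$ permutes the positions and multiplies each pair by a power of $H$, which is $I$ or $H$. Hence $S$ is $C$-stable.

**The fields** Define $\varphi_j$ to be supported on the times $t=jP+p\le n$ with $0\le p<P$, at position $t \bmod 2P$. Its value there is $v$ if $p<\ell$ and $(v_1,0)^\top$ if $p\ge\ell$. Put

$$\xi=\sum_{j=0}^{\lfloor n/P\rfloor}h^j\varphi_j.$$

The side-arm point at time $jP+\ell$ and position $(jP+\ell)\bmod 2P$ is called a *cut*. Within a period, $\xi$ follows the scheme except at the cut. Between periods, the scheme sends $h^j(v_1,0)^\top$ to $h^{j+1}v$ by (10). This is the next value of $\xi$, except at the cut when $\ell=0$. So $T\xi$ is supported on time $0$ and the cuts.

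**No point of $\operatorname{supp}\xi$ hears a cut** A point that hears the cut of period $j$ has time $jP+\ell+i$ with $0\le i\le r$. This time lies in the same period, and $\xi$ is then supported on the main arm alone. By (11), its distance from the cut is

$$x_1(\ell+i)-x_2(\ell)=i+2\ell+1>i+w.$$

The reflection in odd periods preserves this distance. The main-arm point therefore does not hear the cut.

**Parts (a) and (b)** Let $\xi'=\varphi_0$ and $\xi''=\xi-\varphi_0$. The support of $\xi''$ lies at times $t\ge P>r$, so it hears neither time $0$ nor a cut. This is condition 1. The field $T\xi''$ is supported at times $t\ge P$, and $\xi'$ at times $t<P$, so causality gives condition 2. The fields $\varphi_0,\dots,\varphi_{J-1}$ have equal norms and disjoint supports, so $Q\ge h^{2(J-1)}$. Lemma 1 gives both claims.

**Part (c)** Use all the $\varphi_j$ as features, with initial value $v$ at position $0$ and no forcing. Since $Hv=v$, the solution equals $v$ at position $t\bmod 2P$ and has norm one. At each time, $\sum_j\varphi_j$ differs from it by at most $v_2=\sqrt{(C-1)/(2C)}$.

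The residual $T\xi-c$ is supported on the cuts, which no feature hears. Thus $A^\top W(T\xi-c)=0$ for every $W$ that respects the window. For the same reason, a method has identical iterates on the data $c$ and $T\xi$, and the latter have the representable solution $\xi$. Finally, $\|\xi_t\|\ge v_1h^{\lfloor t/P\rfloor}$ and $v_1^2\ge1/2$. ∎

### A.3 THEOREM 2

**Lemma 4 (Quadratic form of a stable matrix)** *If $\|X^j\|\le C$ for all $j\ge1$, then $\langle f,Xf\rangle\le h\|f\|^2$ for all $f$.*

**Proof of Lemma 4** The matrix $Y=\sum_{j\ge1}(1+C)^{-j}X^j$ has norm at most one, and $Y\big((1+C)I-X\big)=X$. Hence $\|Xf\|\le\|(1+C)f-Xf\|$. Squaring and cancelling $\|Xf\|^2$ gives the claim. ∎

**Proof of Theorem 2(a)** Put $B=S^k$. By (6), $K$ splits over the residue classes of $t$ modulo $k$, so it suffices to verify the hypotheses of Lemma 2 on one class. Index it by $j=\lfloor t/k\rfloor<m$. Then $g_j=a_j(e_j-Be_{j-1})$, with $e_{-1}=0$.

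Set $f_j=\sqrt{a_j(1-\varepsilon_j)}\,e_j$. The recursion (7) gives

$$\langle e,g\rangle=\sum_j\varepsilon_ja_j\|e_j\|^2+\|f\|^2-\frac1h\sum_{j\ge1}\langle f_j,Bf_{j-1}\rangle.$$

Define $X$ by $(Xf)_0=0$ and $(Xf)_j=Bf_{j-1}$. Its powers satisfy $\|X^i\|\le\|B^i\|\le C$. Lemma 4 yields

$$\langle e,g\rangle\ge\sum_j\varepsilon_ja_j\|e_j\|^2. \tag{13}$$

Summing the two geometric series gives $\sum_j\varepsilon_j\le1/4$. Therefore $\tfrac12h^{-2j}\le a_j\le h^{-2j}$, and

$$\varepsilon_ja_j\ge\frac{\sigma}{16}h^{-2(m-1)}=:\mu,\qquad\varepsilon_j\ge\frac\sigma8a_j.$$

Since $C\le h^2$, we also have $Ca_j\le a_{j-1}$. The triangle inequality and (13) now give

$$\|g\|^2\le4\sum_ja_j^2\|e_j\|^2\le\frac{32}{\sigma}\langle e,g\rangle.$$

Apply Lemma 2 with $L=32/\sigma$, and note that $m-1=\lfloor n/(r+1)\rfloor$. ∎

**Proof of Theorem 2(b)** Let $\gamma=C^{1/k}$ and $G=\sum_{j=0}^{k-1}\gamma^{-2j}(S^j)^\top S^j$. This matrix couples sites at distance at most $2(k-1)\le w$. It satisfies $I\preceq G\preceq kC^2I$ and

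$$S^\top GS=\gamma^2\big(G-I+C^{-2}(S^k)^\top S^k\big)\preceq\gamma^2G.$$

Apply Lemma 3 with $W_t=(n+1-t)\gamma^{-2t}G$ and $\nu=\gamma^{-2n}$. ∎

### A.4 THEOREM 3

Write $\delta=C^2-1$.

**Lower bound** Let $d=2r+1$ and $\beta=\sqrt{\delta/d}$. On the sites $0,\dots,d$, consider transport into a reservoir:

$$(Sy)(0)=y(0)+\beta y(1),\qquad(Sy)(x)=y(x+1)\quad(1\le x<d),\qquad(Sy)(d)=0.$$

By Cauchy–Schwarz,

$$\|S^jy\|^2=\Big(y(0)+\beta\sum_{1\le x\le\min(j,d)}y(x)\Big)^2+\sum_{x>j}y(x)^2\le(1+d\beta^2)\|y\|^2=C^2\|y\|^2.$$

We exhibit two hidden pairs.

First let $\xi$ equal one at site $0$ at all times, and zero elsewhere. Let $\xi'$ be its part at times $t<d$. Then $T\xi$ is supported at time $0$ and $T\xi''$ at time $d$. Since $d>2r$, both conditions hold, and $Q=\bar n$.

For $\delta>0$, let $T\xi$ instead equal one at site $d$ at all times, and zero elsewhere. Then $\xi_t(x)=1_{t\ge d-x}$ for $x\ge1$, and $\xi_t(0)=\beta\max(0,t-d+1)$. Let $\xi''$ be the part at site $0$. Both $\xi''$ and $T\xi''$ are supported at site $0$, at distance $d>2r$ from $\operatorname{supp}T\xi$, so both conditions hold. Using $n+1\ge2d$,

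$$\|\xi'\|^2\le d(n+1),\qquad\|\xi''\|^2\ge\frac{\beta^2(n+1-d)^3}{3}\ge\frac{\beta^2(n+1)^3}{24}.$$

Thus $Q\ge\delta\bar n^2/24$. The larger of the two ratios is at least $F/25$, and Lemma 1 applies.

**Upper bound** As before, work on one residue class, with $B=S^k$ and $D_j=e_j-Be_{j-1}$. The two-sided rule satisfies

$$\langle e,g\rangle=\|D\|^2+\sum_jb_j\langle e_j,D_j\rangle,\qquad\|g\|\le(2+C)\|D\|. \tag{14}$$

We use the standard equivalent norm $N(z)=\sup_{i\ge0}\|B^iz\|$. It satisfies $\|z\|\le N(z)\le C\|z\|$ and $N(Bz)\le N(z)$. Write $N_j=N(e_j)$ and $N_{-1}=0$.

By Hahn–Banach there is a vector $p_j$ with $\langle p_j,e_j\rangle=N_j^2$ and $\langle p_j,z\rangle\le N_jN(z)$ for all $z$. Taking $z=p_j$ shows $\|p_j\|\le CN_j$. Consequently,

$$\|p_j-e_j\|^2\le C^2N_j^2-2N_j^2+N_j^2=\delta N_j^2,$$

$$\langle p_j,D_j\rangle\ge N_j^2-N_jN_{j-1}\ge\tfrac12(N_j^2-N_{j-1}^2).$$

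Combining these with Young's inequality,

$$b_j\langle e_j,D_j\rangle\ge\tfrac12b_j(N_j^2-N_{j-1}^2)-\tfrac12b_0^2\delta N_j^2-\tfrac12\|D_j\|^2.$$

By (8), consecutive weights differ by $b_0/m$, the last weight is at least $b_0/m$, and $b_0\delta\le1/(2m)$. Summation by parts and (14) give

$$\langle e,g\rangle\ge\tfrac12\|D\|^2+\frac{b_0}{4m}\|e\|^2.$$

Lemma 2 applies with $\mu=b_0/(4m)$ and $L=2(2+C)^2$, so both costs are at most $16(2+C)^2m(1+2\delta m)$. Finally, $2r+1\le5k$ gives $m\le5\bar n+1\le6\bar n$, and hence $m(1+2\delta m)\le72F$. ∎

### A.5 THEOREM 4

**Proof of (a)** Let $\mathbf 1$ be the all-ones field, $p=T^{-1}\mathbf 1$ and $p'=T^{-\top}\mathbf 1$. Each row and column of $S^j$ is nonnegative, has at most $q(2j+1)$ nonzero entries, and has norm at most $C$. So all entries of $p$ and $p'$ lie in $[1,Z]$, where $Z=C(n+1)\sqrt{q(2n+1)}$.

Take $W=\operatorname{diag}(p'_z/p_z)$ and $G=K+K^\top$. The off-diagonal entries of $G$ are nonpositive, and $Gp=W\mathbf 1+\mathbf 1\ge\mathbf 1$. Therefore

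$$\langle e,Ge\rangle=\sum_z\frac{(Gp)_z}{p_z}e_z^2-\frac12\sum_{z\ne z'}G_{zz'}\,p_zp_{z'}\Big(\frac{e_z}{p_z}-\frac{e_{z'}}{p_{z'}}\Big)^2\ge\frac{\|e\|^2}{Z}.$$

Lemma 2 applies with $\mu=1/(2Z)$ and $L=\|K\|^2/\mu$. Since $\|K\|\le(1+C)Z$, both costs are at most $8(1+C)^2Z^4=O_{C,q}(n^6)$. ∎

**Proof of (b)** We may assume exactly $q$ unknowns per site. The symbol $\hat S(\omega)$ is a $q\times q$ trigonometric polynomial of degree at most one, and its powers are bounded by $C$ at every grid frequency. Let $\gamma=1-1/(n+2)$. At these frequencies, the matrix

$$G(\omega)=\sum_{j\ge0}\gamma^j\,(\hat S(\omega)^j)^*\hat S(\omega)^j$$

satisfies $I\preceq G\preceq C^2(n+2)I$ and solves $\mathcal L(G)=I$, where $\mathcal L(X)=X-\gamma\hat S^*X\hat S$.

Let $\lambda_1,\dots,\lambda_q$ be the eigenvalues of $\hat S(\omega)$, all of modulus at most one. Then

$$\Delta(\omega):=\det\mathcal L=\prod_i(1-\gamma|\lambda_i|^2)\prod_{i<i'}|1-\gamma\bar\lambda_i\lambda_{i'}|^2\in\big[(n+2)^{-q^2},\,2^{q^2}\big].$$

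The entries of $\mathcal L$ are trigonometric polynomials of degree at most two. By Cramer's rule, $\Delta G=\operatorname{adj}(\mathcal L)(I)$ is a trigonometric polynomial of degree at most $2q^2-2$. It is Hermitian at the grid frequencies, and its value at $-\omega$ is the complex conjugate of its value at $\omega$. So it is the symbol of a real symmetric matrix $\mathcal G$ that couples sites at distance at most $2q^2-2$.

Put $W_t=\gamma^t\mathcal G$. For $t<n$, the symbol of $W_t-S^\top W_{t+1}S$ is $\gamma^t\Delta I$. The symbol of $W_n$ is at least $\gamma^n\Delta I$. Since $\gamma^n\ge1/3$, Lemma 3 applies with $\nu=(n+2)^{-q^2}/3$ and $\|W_t\|\le2^{q^2}C^2(n+2)$. Both costs are $O_{C,q}(n^{q^2+1})$. ∎
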